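# Uncertainty quantification for probability distributions observed through finitely many readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the response in a regression model is a probability distribution, the data usually contain only $N$ readings from it for each of $n$ subjects. A conformal ball calibrated on the empirical distributions can then miss the true distribution with probability tending to one. This paper constructs prediction regions for the unobserved distribution that have finite-sample coverage under every population law, and determines their optimal accuracy. In the homoscedastic 2-Wasserstein model of Lugosi and Matabuena, with a $\beta$-Hölder regression function of $p$ predictors, the minimax error is of order
$$n^{-\beta/(2\beta+p)}+[N\min(N,\log n)]^{-1/2}.$$
The main tool is a Jackson-type theorem on Wasserstein space with control of the coefficients. It also gives a sharp finite form of the uniqueness part of de Finetti's theorem: for $D\neq q$, the law of $N$ readings determines the law of a random measure on $[0,1]^D$ to within $N^{-1/\max(q,D)}$ in $q$-Wasserstein distance. When $D<q$, this is the square of the sampling error.

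## 1 Introduction

### 1.1 Motivation and goal

Lugosi and Matabuena (2024) quantify uncertainty about a metric-space response by a ball around its conditional Fréchet mean. Their leading application is a reference region for the distribution of a person's glucose values. That distribution is not observed. In their Example 2 and their simulations, the response is an empirical distribution, and they note that estimating it adds a source of uncertainty that complicates coverage.

Conformal calibration protects the next subject's *empirical* distribution. A reference region should contain the subject's *true* distribution. This raises three questions.

1. **Validity.** Can an object be covered with a finite-sample guarantee when no instance of it has been seen?
2. **Identification.** How much do $N$ readings per subject reveal about a population of distributions?
3. **Efficiency.** Is the sampling error of one subject an unavoidable cost, or can more subjects reduce it?

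We answer these questions without assuming smoothness or any parametric form for the individual distributions.

### 1.2 Notation and problem definition

Let $\mathcal Y$ be the set of probability measures on $[0,1]^D$, with the Wasserstein distance $W_q$, $1\le q<\infty$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^p\times\mathcal Y$, with $n\ge3$. Given these pairs, the readings $Z_i=(Z_{i1},\dots,Z_{iN})\sim Y_i^{\otimes N}$ are independent across subjects.

We observe only $\mathcal D_n=\{(X_i,Z_i)\}_{i\le n}$. It is split into $\mathcal D_{train}$ and $\mathcal D_{test}$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Put
$$L_n=\min(N,\log n).$$
The norm $\|\cdot\|_{TV}$ of a signed measure is its total mass in absolute value. The positive constants $c,C$ depend only on $q$ and $D$, unless stated otherwise.

**Definition 1.** A prediction region $\widetilde C^\alpha$ computed from $\mathcal D_n$ is *valid* if $\mathbb P(Y\in\widetilde C^\alpha(X))\ge1-\alpha$ for every law of $(X,Y)$.

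The next notions are those of Lugosi and Matabuena (2024), with both of their metrics equal to $W_2$. For $D=1$, let $Q_y$ be the quantile function of $y$. Then $W_2(y,y')=\|Q_y-Q_{y'}\|$ in $L^2[0,1]$, and the conditional Fréchet mean $m(x)$ has quantile function $\mathbb E(Q_Y\mid X=x)$.

**Definition 2.** The pair $(X,Y)$ is *homoscedastic* if $W_2(Y,m(X))$ is independent of $X$. The *oracle region* $C^\alpha(x)$ is then the closed ball around $m(x)$ whose radius is the $(1-\alpha)$-quantile of this distance. The *error* of a region is
$$\varepsilon(\widetilde C^\alpha)=\mathbb P\big(Y\in\widetilde C^\alpha(X)\,\triangle\,C^\alpha(X)\mid\mathcal D_n\big).$$

Treating empirical distributions as exact can fail completely, for every $N$.

**Example 1.** Let $\alpha\le1/2$ and $\theta=\alpha/(2N)$. Suppose there are no predictors and every subject has the distribution $y=(1-\theta)\delta_0+\theta\delta_1$. An empirical distribution equals $\delta_0$ with probability at least $1-\alpha/2$. Hence the Fréchet mean of the empirical distributions converges to a measure $\mu$ with $0\le Q_\mu\le\alpha/2$ and $\int Q_\mu=\theta$. The squared conformal radius is asymptotically at most $W_2^2(\delta_0,\mu)\le\theta\alpha/2$. However,
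$$W_2^2(y,\mu)\ge\theta(1-\alpha/2)^2>\theta\alpha/2.$$
The coverage of $Y$ therefore tends to zero as $n\to\infty$.

### 1.3 Contributions

1. **A simulation theorem.** With signed weights of size $e^L$, the $N$ readings reproduce in expectation the exact law of a random measure close to the unknown one. We find the optimal accuracy for all $1\le L\le N$. It has phase transitions at $D=q$ and $D=2q$, and only there do our bounds differ by logarithms (Theorem 1).

2. **Identification.** We determine how far apart two populations can be when they give the same law to $N$ readings (Corollary 2).

3. **Valid regions of optimal size.** For any Lipschitz score, including the distance to any fitted center, we construct a valid region for the unobserved response. Its excess radius is optimal over this class of scores, up to the same logarithms (Proposition 3 and Theorem 4).

4. **The homoscedastic model.** We obtain the minimax error for the oracle ball jointly in $n$ and $N$, with no logarithmic gap. It is attained by a ball that stays valid when the model is false (Theorem 5).

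### 1.4 Literature overview

#### 1.4.1 Uncertainty quantification

Prediction regions for metric-space responses are developed by Lugosi and Matabuena (2024, 2025), H. Zhou and Müller (2025), and Qiu et al. (2026). These methods calibrate on observed responses. Dunn et al. (2023) treat two-level sampling, with a new reading as the target. Bigot et al. (2018) and Y. Zhou and Müller (2024) bound the effect of finitely many readings on Wasserstein means and regression functions.

#### 1.4.2 Populations of distributions

The closest results concern binary readings, where each subject is described by one number. Tian et al. (2017) showed that the law of this number can be recovered to within $1/N$ in $W_1$ when $n$ is large enough. Vinayak et al. (2019) obtained the optimal rate $(N\log n)^{-1/2}$ for $N$ between $\log n$ and a small power of $n$. Li et al. (2015) treat finite alphabets, with a number of readings polynomial in the dimension of the mixture and the inverse accuracy.

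The gain from many subjects is thus known in finite dimension. Here each subject is an infinite-dimensional object and the score is a nonlinear function of it. The bound available from the empirical measure is its sampling error, $N^{-1/\max(2q,D)}$ for $D\ne2q$ (Fournier and Guillin, 2015). We know of no earlier improvement in this generality.

Several ingredients are borrowed.

- The kernel in Lemma 2 adapts Newman and Shapiro (1964); see also Fang and Fawzi (2021).
- The complex growth bound in Lemma 1 is the extremal function of the simplex (Baran, 1988). Vinayak et al. (2019) prove a one-dimensional coefficient bound of the same type, with a prefactor growing in $N$.
- The lower bounds use moment matching, as in Lepski et al. (1999), and the Gilbert–Varshamov argument for codes.
- The idea of seeking a polynomial family of *probability measures* came from quantum distribution estimation (van Apeldoorn, 2021) and the polynomial method (Beals et al., 2001). No quantum result is used.

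## 2 Mathematical models

### 2.1 Simulating the unobserved response

**Definition 3.** A *simulator of cost $e^L$* is a signed kernel $S$ from $([0,1]^D)^N$ to $\mathcal Y$ such that $\|S(z,\cdot)\|_{TV}\le e^L$ for all $z$, and
$$J_y=\int S(z,\cdot)\,y^{\otimes N}(dz)$$
is a probability measure for every $y\in\mathcal Y$.

An ordinary estimator of $y$ is a simulator of cost one. In general, $y\mapsto J_y$ is a polynomial of degree $N$ whose values are probability measures, so it plays the role of Jackson's kernel in approximation theory. The cost determines how many subjects are needed to average out the signed weights.

For $1\le L\le N$, define
$$\Delta(N,L)=\begin{cases}(NL)^{-1/(2q)},&D\le q,\\ N^{-1/(2q)}L^{1/(2q)-1/D},&q\le D\le2q,\\ N^{-1/D},&D\ge2q.\end{cases}$$
Let $\Lambda(N,L)$ equal $(\log eL)^{2/q}$ if $D=q$, equal $(\log(eN/L))^{1/q}$ if $D=2q$, and equal $1$ otherwise.

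**Theorem 1.** Let $1\le L\le N$.

(i) There is a simulator of cost $e^L$ with
$$\sup_y\Big(\int W_q^{2q}(y,y')\,J_y(dy')\Big)^{1/(2q)}\le C\Lambda(N,L)\Delta(N,L).$$

(ii) Every simulator of cost $e^L$ satisfies
$$\sup_y\Big(\int W_q^2(y,y')\,J_y(dy')\Big)^{1/2}\ge c\,\Delta(N,L).$$

(iii) Let $D=1$ and $d_*(y,y')=\sup_{\mu\in\mathcal Y}|W_2^2(y,\mu)-W_2^2(y',\mu)|$. There is a simulator of cost $e^L$ with
$$\sup_y\int d_*^2(y,y')\,J_y(dy')\le\frac C{NL}.$$

*Proof.* See Appendix A.3. ∎

Let $\mathbb W_q$ be the $q$-Wasserstein distance between laws on $(\mathcal Y,W_q)$. Let $I_N$ be the supremum of $\mathbb W_q(\Pi_0,\Pi_1)$ over pairs satisfying $\int y^{\otimes N}\Pi_0(dy)=\int y^{\otimes N}\Pi_1(dy)$.

**Corollary 2.** If $D\ne q$, then
$$c\,N^{-1/\max(q,D)}\le I_N\le C\,N^{-1/\max(q,D)}.$$
If $D=q$, the same holds with an extra factor $(\log eN)^{2/q}$ on the right.

*Proof.* Take $L=N$ in Theorem 1(i). The measure $\int J_y\,\Pi_i(dy)$ depends only on the law of the readings, so it is the same for $i=0,1$. Both $\Pi_0$ and $\Pi_1$ are within $C\Lambda(N,N)\Delta(N,N)$ of it. The lower bound is Proposition 7 with $L=N$. ∎

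**Remark 1.** For $D<2q$, the population is identified to a polynomially finer accuracy than the sampling error of one subject. For $D>2q$ there is no gain. For $D<q$, Theorem 1 gives the accuracy of $NL$ readings from only $N$.

### 2.2 Prediction regions for general scores

Let $s:\mathbb R^p\times\mathcal Y\to[0,\infty)$ be a measurable score fitted on $\mathcal D_{train}$. Let $S$ be a simulator of cost $e^L$, and let $\sigma>0$ satisfy
$$\int\big(s(x,y')-s(x,y)\big)^2J_y(dy')\le\sigma^2\quad\text{for all }x,y.\tag{1}$$
Condition (1) does not involve the law of the data. Put
$$\omega(t)=\frac1{1+t^2},\qquad\psi(t)=\mathbb I\{t>0\}+6\,\omega(t).$$

> **Algorithm 1. Calibration for an unobserved response**
>
> 1. For $r\ge0$, compute
> $$\widetilde H(r)=\frac1{n_2}\sum_{(X_i,Z_i)\in\mathcal D_{test}}\int\psi\Big(\frac{s(X_i,y')-r}\sigma\Big)\,S(Z_i,dy').$$
> 2. Set $\eta=33e^L/\sqrt{n_2}$ and $\widetilde r=\inf\{r\ge0:\widetilde H(r)\le\alpha-\eta\}$. If $\eta>\alpha$ or the set is empty, take $\widetilde r=\infty$.
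> 3. Return $\widetilde C^\alpha(x)=\{y:s(x,y)\le\widetilde r\}$.

**Proposition 3.** Under (1), Algorithm 1 is valid for every $n$ and $N$.

*Proof.* See Appendix A.4. ∎

#### 2.2.1 Statistical theory

Call a score *Lipschitz* if $|s(x,y)-s(x,y')|\le W_q(y,y')$. Let $r_\alpha$ be the $(1-\alpha)$-quantile of $s(X,Y)$ given $\mathcal D_{train}$.

**Theorem 4.**

(i) For a Lipschitz score, run Algorithm 1 with $L=\max(1,L_n/4)$, the simulator of Theorem 1(i), and $\sigma$ equal to the bound given there. For each $0<\gamma<\alpha$, with probability at least $1-Cn^{-1/4}/\gamma$,
$$\widetilde r\le r_{\alpha-\gamma}+\frac C\gamma\,\Lambda(N,L_n)\Delta(N,L_n).$$

(ii) For every $n,N$, there are a Lipschitz score and a law under which $s(X,Y)=0$ almost surely, but every valid choice of threshold satisfies
$$\mathbb P\big(\widetilde r\ge c\,\Delta(N,L_n)\big)\ge1-\alpha-2/n.$$

*Proof.* See Appendix A.4. ∎

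### 2.3 Homoscedastic case

Now let $D=1$, $q=2$, $X\in[0,1]^p$ and $0<\beta\le1$. Finite sampling also biases the center. We correct it with sample L-moments (Hosking, 1990). Set
$$\rho_n=n^{-\beta/(2\beta+p)},\qquad L=\max\Big\{1,\min\Big(N,\tfrac15\log\tfrac1{\rho_n}\Big)\Big\},\qquad k=\Big\lceil\tfrac12\sqrt{NL}\Big\rceil.$$
Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let
$$B_a(t)=\binom{N-1}{a-1}t^{a-1}(1-t)^{N-a},\qquad\lambda_j=\prod_{i=1}^j\frac{N-i}{N+i},\qquad\|f\|_*=\sup_{y\in\mathcal Y}|\langle f,Q_y\rangle|.$$

> **Algorithm 2. Homoscedastic prediction ball**
>
> 1. For each training subject, with ordered readings $Z_{(1)}\le\dots\le Z_{(N)}$, form
> $$U=\sum_{a=1}^NZ_{(a)}B_a,\qquad T=\sum_{j<k}\lambda_j^{-1}\langle U,P_j\rangle P_j.$$
> 2. Divide $[0,1]^p$ into $\lceil n^{1/(2\beta+p)}\rceil^p$ equal cubes. Let $\overline T(x)$ be the average of $T$ over the training subjects in the cube containing $x$, or zero if there are none.
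> 3. Choose $\widetilde m(x)\in\mathcal Y$ to minimize $\|Q_{\widetilde m(x)}-\overline T(x)\|_*$.
> 4. Run Algorithm 1 with $s(x,y)=W_2^2(y,\widetilde m(x))$, the simulator of Theorem 1(iii), and $\sigma^2$ equal to the bound given there.

The output is the ball with center $\widetilde m(x)$ and radius $\widetilde r^{1/2}$. It is valid by Proposition 3, whether or not the next assumption holds.

#### 2.3.1 Statistical theory

**Assumption 1.**

1. $(X,Y)$ is homoscedastic.
2. The distribution function of $W_2(Y,m(X))$ is $A$-Lipschitz on $\mathbb R$.
3. $W_2(m(x),m(x'))\le\|x-x'\|^\beta$ for all $x,x'$.

The first two conditions are taken from the rate analysis of Lugosi and Matabuena (2024). In the next theorem and its proof, constants may depend on $\alpha,\beta,p,A$.

**Theorem 5.** Under Assumption 1, Algorithm 2 satisfies
$$\mathbb E\,\varepsilon(\widetilde C^\alpha)\le C\Big(n^{-\beta/(2\beta+p)}+\frac1{\sqrt{N\min(N,\log n)}}\Big).$$
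Conversely, let $\alpha<1/3$ and $A\ge64$. For every region computed from $\mathcal D_n$, of any shape and valid or not, some law satisfying Assumption 1 gives the reverse inequality with $c$ in place of $C$.

*Proof.* See Appendix A.5. ∎

**Remark 2.** The rate $n^{-\beta/(2\beta+p)}$ for fully observed responses is therefore attainable exactly when $N\gtrsim n^{2\beta/(2\beta+p)}/\log n$. For fixed $N$, the minimax error stops decreasing at order $1/N$.

## 3 Discussion

Unobserved distributions admit distribution-free prediction regions. In the homoscedastic model on the line, calibration behaves as if each subject had supplied $N\min(N,\log n)$ readings. The gain is logarithmic when $n$ is polynomial in $N$ and quadratic when $n$ is exponential in $N$. Neither can be improved. Since Theorem 1 does not depend on the score, it also applies to other Lipschitz summaries of a population of distributions.

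Some questions remain open. The logarithms at $D=q$ and $D=2q$ are not shown to be necessary. For $D>1$, our lower bound concerns the hardest Lipschitz score, and $W_q$-balls may be easier. We assume conditionally independent readings, whereas glucose readings are serially dependent. Finally, the constants are conservative, and we make no claim about computing time or numerical performance.

## References

van Apeldoorn, J. (2021). Quantum probability oracles & multidimensional amplitude estimation. *TQC*.

Baran, M. (1988). Siciak's extremal function of convex sets in $\mathbb C^N$. *Ann. Polon. Math.* 48.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.

Bigot, J., Gouet, R., Klein, T., and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12.

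Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory* 31.

Dunn, R., Wasserman, L., and Ramdas, A. (2023). Distribution-free prediction sets for two-layer hierarchical models. *J. Amer. Statist. Assoc.* 118.

Fang, K. and Fawzi, H. (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *J. R. Stat. Soc. B* 52.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, J., Rabani, Y., Schulman, L., and Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. *STOC*.

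Lugosi, G. and Matabuena, M. (2024). Uncertainty quantification in metric spaces. arXiv:2405.05110.

Lugosi, G. and Matabuena, M. (2025). Conformal and kNN predictive uncertainty quantification algorithms in metric spaces. arXiv:2507.15741.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser.

Qiu, R., Yao, F., and Yu, Z. (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

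Zhou, H. and Müller, H.-G. (2025). Conformal inference for random objects. *Ann. Statist.* 53.

Zhou, Y. and Müller, H.-G. (2024). Wasserstein regression with empirical measures and density estimation for sparse data. *Biometrics* 80.

## Appendix A: Theory

Write $\operatorname{rms}(V)=(\mathbb EV^2)^{1/2}$, and let $\Sigma_K$ be the probability simplex in $\mathbb R^K$.

### A.1 Simulation on a finite alphabet

Let $M_N(\mathbf n;a)=\binom N{\mathbf n}a^{\mathbf n}$ denote the multinomial probabilities.

**Lemma 1.** Let $N\ge4$, and let $P$ be a polynomial of degree at most $k\le N/2$ with $|P|\le1$ on $\Sigma_K$. In the unique representation $P(a)=\sum_{\mathbf n}T(\mathbf n)M_N(\mathbf n;a)$ on $\Sigma_K$,
$$|T(\mathbf n)|\le8^Ke^{2k^2/N}.$$

*Proof.* We first show that, for $w\in\mathbb C^K$ and $u\ge0$,
$$\sum_jw_j=1,\quad\sum_j|w_j|=\cosh u\quad\Longrightarrow\quad|P(w)|\le e^{ku}.\tag{2}$$
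If $u=0$, then $w\in\Sigma_K$. Otherwise write $w_j=(b_j+ib_j')^2$ with real vectors $b,b'$. The hypotheses give $b\perp b'$, $|b|=\cosh(u/2)$ and $|b'|=\sinh(u/2)$. With squares taken coordinatewise, put
$$f(t)=P\Big(\big(\tfrac b{|b|}\cos t+\tfrac{b'}{|b'|}\sin t\big)^2\Big).$$
This is a trigonometric polynomial of degree at most $2k$, bounded by one on $\mathbb R$. The maximum principle gives $|f(t)|\le e^{2k|\operatorname{Im}t|}$. Taking $t=iu/2$ proves (2).

Next let $\widetilde P(z)=\sum_{\mathbf n}T(\mathbf n)\binom N{\mathbf n}z^{\mathbf n}$. It equals $(\sum z_j)^NP(z/\sum z_j)$, and vanishes when $\sum z_j=0$. Fix $\mathbf n$ and put $a=\mathbf n/N$. Take $z_j=a_je^{it_j}$ with independent uniform angles $t_j$. Then
$$T(\mathbf n)M_N(\mathbf n;a)=\mathbb E\big[\widetilde P(z)e^{-i\mathbf n\cdot t}\big].$$
Put $v=|\sum z_j|\le1$. If $v>0$, write $v=1/\cosh u$. For $0\le x\le1$,
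$$\sup_u\,(xu-\log\cosh u)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\le x^2.$$
Use this with $x=2k/N$, together with (2). With $N'=\lfloor N/4\rfloor$, we get
$$|\widetilde P(z)|\le v^Ne^{ku}\le e^{2k^2/N}v^{N/2}\le e^{2k^2/N}v^{2N'}.$$
By Parseval's identity, $\mathbb Ev^{2N'}=\sum_{\mathbf m}M_{N'}(\mathbf m;a)^2\le\max_{\mathbf m}M_{N'}(\mathbf m;a)$.

A multinomial vector consists of independent Poisson variables conditioned on their sum. Each Poisson($\lambda$) probability is at most $\lambda^{-1/2}$. For $j\ge1$, Stirling's bounds place the Poisson($j$) probability of $j$ between $(e\sqrt j)^{-1}$ and $(2\pi j)^{-1/2}$. Hence
$$M_{N'}(\mathbf m;a)\le e\sqrt{N'}\prod_{a_j>0}(N'a_j)^{-1/2},\qquad M_N(\mathbf n;a)\ge\sqrt{2\pi N}\prod_{a_j>0}e^{-1}(Na_j)^{-1/2}.$$
Since $4\le N/N'\le7$, the ratio of these bounds is at most $(e\sqrt7)^K\le8^K$. ∎

**Lemma 2.** For integers $K,k\ge2$, there are probability measures $J_a$ on $\Sigma_K$, polynomial of degree at most $2k$ in $a\in\Sigma_K$, such that $V\sim J_a$ satisfies
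$$\operatorname{rms}\|V-a\|_1\le C\frac Kk,\qquad\operatorname{rms}\|V-a\|_2\le C\Big(\frac{\sqrt K}k+\frac{K^2}{k^2}\Big).$$
Here $C$ is an absolute constant.

*Proof.* Let $p_j$ be the orthonormal polynomials for one coordinate of a uniform point on the unit sphere of $\mathbb R^K$. These are Gegenbauer polynomials with parameter $\lambda=K/2-1$. They satisfy $tp_j=\gamma_{j+1}p_{j+1}+\gamma_jp_{j-1}$, where for $j\ge2$
$$4\gamma_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)},\qquad\text{so}\qquad|2\gamma_j-1|\le K^2/j^2.$$
Let $c_j=\sin^2(\pi j/k)$ for $k\le j\le2k$, and $c_j=0$ otherwise. Then $\|c\|_2^2\ge k/4$. At most $k+1$ second differences of $c$ are nonzero, and each has size at most $2\pi^2/k^2$.

Put $g=\sum_jc_jp_j/\|c\|_2$. The coefficients of $(1-t)g(t)$ are $(c_j-\gamma_jc_{j-1}-\gamma_{j+1}c_{j+1})/\|c\|_2$. By the bounds above, their Euclidean norm is at most $CK^2/k^2$.

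Let $u=(\sqrt{a_i})_i$. Draw $v$ on the sphere with density $g(\langle u,v\rangle)^2$ relative to the uniform law, and let $J_a$ be the law of $V=(v_i^2)_i$. Averaging the density over sign changes of the coordinates of $v$ does not alter $J_a$. The averaged density is even in each $u_i$ and has degree at most $4k$ in $u$. It is therefore a polynomial of degree at most $2k$ in $a$.

Write $v=tu+\tau w$, where $t=\langle u,v\rangle$ and $\tau=\sqrt{1-t^2}$. The vector $w$ is independent of $t$ and uniform on the unit sphere of $u^\perp$. Thus $\mathbb Ew_i^2\le2/K$, and the coefficient bound gives $\mathbb E\tau^4\le4\,\mathbb E(1-t)^2\le CK^4/k^4$. Finally,
$$V_i-a_i=2t\tau u_iw_i+\tau^2(w_i^2-a_i).$$
It follows that $\|V-a\|_1\le4\tau$ and $\|V-a\|_2\le2\tau(\sum_ia_iw_i^2)^{1/2}+2\tau^2$. These imply both claims. ∎

**Proposition 6.** Let $K\ge2$, and let $0<L\le N$ be real. There is a signed kernel of norm at most $e^L$, using $\lfloor N\rfloor$ draws from $a\in\Sigma_K$, whose mean is a probability measure $J_a$ on $\Sigma_K$. For $V\sim J_a$,
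$$\operatorname{rms}\|V-a\|_1\le\frac{CK}{\sqrt{NL}},\qquad\operatorname{rms}\|V-a\|_2\le C\Big(\sqrt{\frac K{NL}}+\frac{K^2}{NL}\Big).$$

*Proof.* If $N<1$, a constant $V$ suffices. If $N\ge1$ and $L<8K$, use the empirical frequencies. They satisfy $\mathbb E\|V-a\|_2^2\le2/N\le16K/(NL)$, and the $\ell_1$ bound follows by Cauchy–Schwarz.

Otherwise $L\ge8K\ge16$. Take $J_a$ from Lemma 2 with $k=\lfloor\sqrt{NL}/8\rfloor\ge2$. Its degree is at most $2k\le\lfloor N\rfloor/2$. We may therefore write $J_a=\sum_{\mathbf n}S(\mathbf n,\cdot)M_{\lfloor N\rfloor}(\mathbf n;a)$ with signed measures $S(\mathbf n,\cdot)$. Apply Lemma 1 to $a\mapsto\int f\,dJ_a$ for each measurable $f$ with $|f|\le1$. This gives
$$\|S(\mathbf n,\cdot)\|_{TV}\le8^Ke^{16k^2/N}\le8^{L/8}e^{L/4}\le e^L.\qquad∎$$

### A.2 Indistinguishable populations

In this subsection, $1\le L\le N$ and $\ell=\lfloor L\rfloor+1$.

**Lemma 3.** Let $y_0$ have finite support. Let $\Gamma$ be a signed measure on $\{y:\chi^2(y,y_0)\le e^{-5}\ell/N\}$ with $\|\Gamma\|_{TV}\le2$. Suppose that $\Gamma$ annihilates all polynomials of degree less than $\ell$ in the masses of $y$. Then
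$$\Big\|\int y^{\otimes N}\,\Gamma(dy)\Big\|_{TV}\le3e^{-2L}.$$
The left side is zero if $L=N$.

*Proof.* Put $g_y=dy/dy_0-1$. The likelihood ratio of the readings is $\sum_{I\subset\{1,\dots,N\}}\prod_{i\in I}g_y(z_i)$. Integration against $\Gamma$ removes the terms with $|I|<\ell$, and these are all the terms if $L=N$. The remaining terms are orthogonal in $L^2(y_0^{\otimes N})$. Their sum has squared norm
$$\sum_{j\ge\ell}\binom Nj\chi^2(y,y_0)^j\le\sum_{j\ge\ell}\Big(\frac{eN}j\cdot\frac{e^{-5}\ell}N\Big)^j\le2e^{-4\ell}.$$
Bound the $L^1$ norm by the $L^2$ norm and integrate against $|\Gamma|$. ∎

In particular, suppose $L=L_n$ and two population laws differ by such a $\Gamma$. Then the probabilities they assign to any event about $n$ subjects differ by at most
$$\tfrac12\,n\cdot3n^{-2}=\frac3{2n}\le\frac12.\tag{3}$$

**Proposition 7.** There are finitely supported laws $\Pi_0,\Pi_1$ on $\mathcal Y$ whose supports are at $W_q$-distance at least $c\Delta(N,L)$, and for which $\Gamma=\Pi_1-\Pi_0$ satisfies the conclusion of Lemma 3.

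*Proof.* **Case 1: $D\le q$.** Let $h^2=e^{-5}/(N\ell)$. For $\zeta\in\{\pm1\}^\ell$, let $y_\zeta$ put masses $(1\pm h\sum_i\zeta_i)/2$ on two points at distance one. Its $\chi^2$-divergence from the uniform law on these points is at most $h^2\ell^2=e^{-5}\ell/N$.

Define $\Pi_0$ and $\Pi_1$ by drawing $\zeta$ uniformly subject to $\prod_i\zeta_i=1$ and $\prod_i\zeta_i=-1$, respectively. Any $\ell-1$ signs are uniform under both laws, so Lemma 3 applies. Sums of signs from the two classes differ by at least two. Hence $W_q^q\ge h$ between the supports.

**Case 2: $q<D\le2q$.** Put $M=10\ell$. A Hamming ball of radius $\ell$ in $\mathbb F_2^M$ has at most $2^{0.47M}$ points. By a union bound, some binary matrix with $M/2$ rows and $M$ columns has no nonzero vector of weight at most $\ell$ in its kernel.

Let $\mathcal C_0$ be its row space. Any $\ell$ coordinates of a uniform element of $\mathcal C_0$, or of any coset of $\mathcal C_0$, are independent and uniform. Since $|\mathcal C_0|\le2^{M/2}$, the balls of radius $\ell$ around its elements do not cover the cube. Thus some coset $\mathcal C_1$ is at Hamming distance more than $\ell$ from $\mathcal C_0$.

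Choose $2M$ points of $[0,1]^D$ with mutual distances at least $cM^{-1/D}$, and arrange them in pairs. Identify bits with signs. Let $y_\zeta$ put masses $(1\pm h\zeta_i)/(2M)$ on pair $i$, where $h^2=e^{-5}\ell/N$. Its $\chi^2$-divergence from the uniform law is $h^2$. Let $\Pi_i$ be the law of $y_\zeta$ for $\zeta$ uniform on $\mathcal C_i$. Lemma 3 applies.

A transport between measures from the two supports must move mass at least $h/10$. Therefore
$$W_q^q\ge ch\,\ell^{-q/D}\ge cN^{-1/2}L^{1/2-q/D}.$$

**Case 3: $D>2q$.** Use the construction of Case 2 with $L=N$. ∎

### A.3 Proof of Theorem 1

**A common construction.** Suppose that for finitely many levels $j\le j_1$ we have maps $h_j:[0,1]^D\to\Sigma_{K_j}$ and weights $w_j>0$. Put $a_j(y)=\int h_j\,dy$. Replacing a reading $z$ by a letter drawn from $h_j(z)$ produces a draw from $a_j(y)$.

Choose $j_0\le j_1$ and positive numbers $\theta_j$, $j\le j_0$, with sum at most one.

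- Give each level $j\le j_0$ its own block of $\lfloor\theta_jN/2\rfloor$ readings. Apply Proposition 6 with parameters $\theta_jN/2$ and $\theta_jL/2$, and average over the random letters.
- For levels $j>j_0$, use the point mass at $a_j(\widehat y)$. Here $\widehat y$ is the empirical measure of $\lceil N/2\rceil$ further readings.

The product of these kernels has norm at most $e^L$. The blocks are independent, so its mean is a probability measure, the law of a vector $(V_j)_j$. For $j>j_0$, we have $\mathbb E\|V_j-a_j(y)\|_2^2\le2/N$.

Let $\|\cdot\|$ be the $\ell_1$ or $\ell_2$ norm. Fix a countable list of measures whose vectors $(a_j)_j$ are dense among all such vectors. Let $Y'$ be the first measure in the list that minimizes $\sum_jw_j\|a_j(Y')-V_j\|$ to within $1/N$. The image of the product kernel under this map is a simulator of cost $e^L$. By the triangle inequality,
$$\operatorname{rms}\sum_jw_j\|a_j(Y')-a_j(y)\|\le\frac1N+2\sum_jw_j\operatorname{rms}\|V_j-a_j(y)\|.\tag{4}$$

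**Part (i).** For $j\ge1$, let $a_j(y)$ be the histogram of $y$ on the $K_j=2^{jD}$ dyadic cubes. The dyadic transport bound (Weed and Bach, 2019, Proposition 1) gives
$$W_q^q(y,y')\le C\Big(2^{-j_1q}+\sum_{j=1}^{j_1}2^{-jq}\|a_j(y)-a_j(y')\|_1\Big).$$
Let $j_0$ be the largest integer with $2^{j_0D}\le L$. Take $\theta_j$ proportional to $2^{j(D-q)/2}$, with sum one. By (4) and Proposition 6, $\operatorname{rms}W_q^q(y,Y')$ is at most a constant times
$$\frac1N+2^{-j_1q}+\frac1{\sqrt{NL}}\Big(\sum_{j=1}^{j_0}2^{j(D-q)/2}\Big)^2+\frac1{\sqrt N}\sum_{j=j_0+1}^{j_1}2^{j(D/2-q)}.$$
The squared sum is $O(1)$ for $D<q$, is $O((\log eL)^2)$ for $D=q$, and is $O(L^{1-q/D})$ for $D>q$.

If $D<2q$, choose $j_1$ with $2^{j_1}\ge N$. The last term is then $O(N^{-1/2}L^{1/2-q/D})$.

If $D\ge2q$, let $j_1$ be the largest integer with $2^{j_1D}\le N$. Every term is then $O(N^{-q/D})$, apart from a factor $\log(eN/L)$ in the last one when $D=2q$. This proves (i).

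**Part (ii).** Take $\Pi_0,\Pi_1$ from Proposition 7, and let $b$ be the distance between their supports. The mixtures $\int J_y\,\Pi_i(dy)$ differ in norm by at most $e^L\cdot3e^{-2L}\le3/e$. Their probabilities of any event therefore differ by less than $0.56$.

Suppose the supremum in (ii) were at most $b/6$. By Chebyshev's inequality, the open $b/2$-neighborhood of the support of $\Pi_0$ would have mass at least $8/9$ under one mixture and at most $1/9$ under the other. This is a contradiction.

**Part (iii).** By Kantorovich duality, $d_*(y,y')\le\sup_\varphi|\int\varphi\,d(y-y')|$. The supremum is over $\varphi(z)=z^2-2g(z)$ with $g$ convex and $0\le g'\le1$. For these functions, $|\varphi'|\le2$ and $\varphi'$ has total variation at most $4$.

For $j\ge0$, let $h_j$ consist of the $K_j=2^j+1$ piecewise linear hat functions on the grid of mesh $2^{-j}$. Let $\varphi_j$ be the linear interpolant of $\varphi$ on this grid.

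For $j\ge1$, the coefficients of $\varphi_j-\varphi_{j-1}$ in the basis $h_j$ vanish at even nodes. At odd nodes they are $-1/2$ times second differences of $\varphi$ over intervals with disjoint interiors. Their absolute sum is therefore at most $2^{1-j}$. Also $|\varphi(1)-\varphi(0)|\le2$ and $\|\varphi-\varphi_{j_1}\|_\infty\le2^{1-j_1}$. Thus
$$d_*(y,y')\le4\cdot2^{-j_1}+2\sum_{j=0}^{j_1}2^{-j}\|a_j(y)-a_j(y')\|_2.$$
Choose $2^{j_0}\le\sqrt L<2^{j_0+1}$ and $2^{j_1}\ge N$. Take $\theta_j$ proportional to $2^{-j/4}$, with sum one. By (4) and the $\ell_2$ bound in Proposition 6,
$$\operatorname{rms}d_*(y,Y')\le C\Big(\frac1N+\sum_{j\le j_0}\Big[\frac{2^{-j/4}}{\sqrt{NL}}+\frac{2^{3j/2}}{NL}\Big]+\frac{2^{-j_0}}{\sqrt N}\Big)\le\frac C{\sqrt{NL}}.$$
The last step uses $2^{3j_0/2}\le L^{3/4}\le\sqrt{NL}$. ∎

### A.4 Proofs of Proposition 3 and Theorem 4

Condition on $\mathcal D_{train}$. Put $R=s(X,Y)$, $H(r)=\mathbb E\widetilde H(r)$ and $\xi=\sup_r|\widetilde H(r)-H(r)|$.

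**Lemma 4.** We have $\mathbb E\xi\le\eta$, and
$$\mathbb P(R>r)\le H(r)\le\mathbb P(R>r)+26\,\mathbb E\,\omega\Big(\frac{R-r}\sigma\Big).\tag{5}$$

*Proof.* By Definition 3, $H(r)=\mathbb E\psi((s(X,Y')-r)/\sigma)$, where $Y'\sim J_Y$ given $(X,Y)$. Condition on $(X,Y)$ and write the argument as $t+V$, with $t=(R-r)/\sigma$. By (1), $\mathbb EV^2\le1$.

Chebyshev's inequality gives
$$|\mathbb P(t+V>0)-\mathbb I\{t>0\}|\le\min(1,t^{-2})\le2\omega(t).$$
Jensen's inequality gives $\mathbb E\omega(t+V)\ge(3+2t^2)^{-1}\ge\omega(t)/3$. The inequality $\omega(t+V)\le2(1+V^2)\omega(t)$ gives $\mathbb E\omega(t+V)\le4\omega(t)$. These three bounds imply (5).

Let $\nu_i$ be the image of $S(Z_i,\cdot)$ under $s(X_i,\cdot)$. The function $\psi$ vanishes at $-\infty$ and has total variation at most $13$. Hence
$$\xi\le13\sup_t\Big|\frac1{n_2}\sum_i\big(\nu_i(t,\infty)-\mathbb E\nu_i(t,\infty)\big)\Big|.$$
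The positive part $\nu_i^+$ has mass at most $e^L$. Complete $e^{-L}\nu_i^+$ to a probability measure by an atom at $-\infty$, and draw one point from it, independently for each $i$. These points are i.i.d.

The uniform deviation of their empirical distribution function exceeds $u$ with probability at most $2e^{-2n_2u^2}$ (Massart, 1990). Its mean is therefore at most $\sqrt{\pi/(2n_2)}$. Apply Jensen's inequality given the data, and repeat the argument for the negative parts. This gives $\mathbb E\xi\le26e^L\sqrt{\pi/(2n_2)}\le\eta$. ∎

*Proof of Proposition 3.* If $\eta>\alpha$, the region is $\mathcal Y$. Otherwise, by (5), every $r$ in the set defining $\widetilde r$ satisfies $\mathbb P(R>r)\le\alpha-\eta+\xi$. Right-continuity gives
$$\mathbb P(R>\widetilde r\mid\mathcal D_n)\le\alpha-\eta+\xi,\tag{6}$$
which also holds when $\widetilde r=\infty$. Take expectations. ∎

*Proof of Theorem 4.* (i) Since $\int\omega=\pi$, averaging (5) over $r\in[r_{\alpha-\gamma},\,r_{\alpha-\gamma}+164\sigma/\gamma]$ yields a point of this interval with $H(r)\le\alpha-\gamma/2$. If $\eta+\xi\le\gamma/2$, then $\widetilde r\le r$. By Markov's inequality, this condition fails with probability at most $4\eta/\gamma\le Cn^{-1/4}/\gamma$. Finally, $L_n/4\le L\le L_n$, so $\sigma\le C\Lambda(N,L_n)\Delta(N,L_n)$.

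(ii) Use Proposition 7 with $L=L_n$ and a constant predictor. Let $s$ be the $W_q$-distance to the support of $\Pi_0$. It vanishes under $\Pi_0$ and is at least $c\Delta(N,L_n)$ under $\Pi_1$. Validity forces $\widetilde r\ge c\Delta(N,L_n)$ with probability at least $1-\alpha$ under $\Pi_1$. Inequality (3) transfers this to $\Pi_0$. ∎

### A.5 Proof of Theorem 5

The choice of $L$ ensures $cL_n\le L\le L_n$ and $e^{5L}\le e^5/\rho_n$. Since $\rho_n\ge n^{-1/3}$, it follows that $\eta\le C\rho_n$.

#### A.5.1 The center

Let $\mathsf P$ be the orthogonal projection onto polynomials of degree less than $k$. Order statistics satisfy $\mathbb E(Z_{(a)}\mid Y)=N\langle Q_Y,B_a\rangle$. The self-adjoint operator $f\mapsto N\sum_a\langle f,B_a\rangle B_a$ has eigenfunctions $P_j$ and eigenvalues $\lambda_j$ for $j<N$ (Derriennic, 1981). Hence $\mathbb E(T\mid X,Y)=\mathsf PQ_Y$.

For $j<k$, we have $j\le N/2$ and $k^2\le NL$, so $\log\lambda_j^{-1}\le\sum_{i\le j}4i/N\le2L$. Also $\sum_aB_a=1$ and $\int B_a=1/N$. Let $\widehat Y$ be the empirical measure of the readings. Conditionally on $Y$, Jensen's inequality gives
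$$\mathbb E\|U-\mathbb EU\|^2\le\frac1N\sum_a\operatorname{Var}Z_{(a)}\le\mathbb EW_2^2(\widehat Y,Y)\le\mathbb EW_1(\widehat Y,Y)\le N^{-1/2}.$$
Thus $\mathbb E(\|T\|^2\mid X)\le1+e^{4L}N^{-1/2}$. The regression function of $T$ is $\mathsf PQ_{m(x)}$, which is $\beta$-Hölder.

Consider a cube of probability $b>0$ containing $\nu$ training subjects. Then $\mathbb E(\mathbb I\{\nu>0\}/\nu)\le2/(n_1b)$ and $\mathbb P(\nu=0)\le1/(n_1b)$. Summing variance and squared bias over the cubes, and taking square roots, gives
$$\mathbb E\|\overline T(X)-\mathsf PQ_{m(X)}\|\le C\rho_n(1+e^{2L}N^{-1/4})\le C\big(\rho_n+(NL)^{-1/2}\big).\tag{7}$$
The second inequality is immediate if $N\ge e^{8L}$. Otherwise,
$$\rho_ne^{2L}N^{-1/4}\le\rho_ne^{4L}N^{-1/2}\le Ce^{-L}N^{-1/2}\le C(NL)^{-1/2}.$$

It remains to bound the truncation bias. A step function $\mathbb I_{(b,1]}$ is within $k^{-1/2}$ in $L^2$ of a ramp $f$ with $\int f'^2\le k$. Legendre's differential equation gives
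$$\sum_jj(j+1)\langle f,P_j\rangle^2\le\int t(1-t)f'(t)^2\,dt\le k/4.$$
So $\|f-\mathsf Pf\|\le\frac12k^{-1/2}$. Every $Q_y$ is almost everywhere a mixture of such steps, and therefore $\|Q_y-\mathsf PQ_y\|\le\frac32k^{-1/2}$. By orthogonality,
$$\|Q_y-\mathsf PQ_y\|_*=\sup_{y'}|\langle Q_y-\mathsf PQ_y,\;Q_{y'}-\mathsf PQ_{y'}\rangle|\le\frac9{4k}.\tag{8}$$

Dropping $x$ from the notation,
$$W_2^2(y,\widetilde m)-W_2^2(y,m)=\langle Q_{\widetilde m}-Q_m,\;Q_{\widetilde m}+Q_m-2Q_y\rangle.$$
With the minimizing property of $\widetilde m$, this gives $d_*(\widetilde m,m)\le4\|Q_{\widetilde m}-Q_m\|_*\le8\|\overline T-Q_m\|_*$.

Put $\bar d=\mathbb E[d_*(\widetilde m(X),m(X))\mid\mathcal D_{train}]$. Since $\|\cdot\|_*\le\|\cdot\|$, inequalities (7) and (8) yield
$$\mathbb E\bar d\le C\big(\rho_n+(NL)^{-1/2}\big).\tag{9}$$

#### A.5.2 The radius

In this step, probabilities are conditional on $\mathcal D_n$. Let $R_0=W_2(Y,m(X))$, and let $t_0$ be its $(1-\alpha)$-quantile. Then $t_0\ge(1-\alpha)/A$ and $\mathbb P(R_0>t_0)=\alpha$.

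The score satisfies $|R-R_0^2|\le d_*(\widetilde m(X),m(X))$. For $r\ge t_0^2$, we also have $|R_0-\sqrt r|\le|R_0^2-r|/t_0$. Since $R_0$ is independent of $X$ and has density at most $A$,
$$\mathbb P(|R-r|\le u)\le C(u+\bar d)\qquad\text{for }r\ge t_0^2,\ u\ge0.\tag{10}$$
For the same reason, the events $\{R\le t_0^2\}$ and $\{R_0\le t_0\}$ differ with probability at most $C\bar d$. Sublevel sets of $R$ are nested, so
$$\varepsilon(\widetilde C^\alpha)\le C\bar d+|\mathbb P(R>\widetilde r)-\mathbb P(R>t_0^2)|,\qquad|\mathbb P(R>t_0^2)-\alpha|\le C\bar d.$$
If $\eta>\alpha$, the error equals $\alpha<\eta$. We may therefore assume $\eta\le\alpha$.

If $\widetilde r\le t_0^2$, inequality (6) gives $\varepsilon(\widetilde C^\alpha)\le\xi+C\bar d$.

Suppose instead that $\widetilde r>t_0^2$, and let $t_0^2\le r<\widetilde r$. Then $\widetilde H(r)>\alpha-\eta$. By (10),
$$\mathbb E\,\omega\Big(\frac{R-r}\sigma\Big)=\int_0^\infty\mathbb P(|R-r|\le\sigma u)\,|\omega'(u)|\,du\le C(\sigma+\bar d).$$
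So (5) gives $\mathbb P(R>r)\ge\alpha-\eta-\xi-C(\sigma+\bar d)$. Let $r\uparrow\widetilde r$, and bound a possible atom at $\widetilde r$ by (10).

In all cases, $\varepsilon(\widetilde C^\alpha)\le\eta+\xi+C(\sigma+\bar d)$. Lemma 4 and (9) complete the upper bound.

#### A.5.3 The lower bound

It suffices to prove each of the two terms separately.

**The term $(NL_n)^{-1/2}$.** Let $X$ be independent of $Y$, and generate $Y$ as follows.

- With probability $2/3$, $Y=\delta_V$, where $V$ is uniform on $[0,1/8]$.
- With probability $1/3$, $Y=\theta\delta_0+(1-\theta)\delta_1$. Here $\theta\in[1/4,1/2]$ has distribution function $F$ and a density $f$ between $2$ and $6$.

Then $Q_m=F/3+1/24\le3/8$ and $\int Q_m\ge5/24$. On the first branch,
$$R_0^2\le\tfrac9{64},\qquad\frac{dR_0^2}{dV}=2\Big(V-\int Q_m\Big)\le-\tfrac16.$$
On the second branch,
$$R_0^2\ge\tfrac{25}{128}>\tfrac9{64},\qquad\frac{dR_0^2}{d\theta}=2Q_m(\theta)-1\le-\tfrac14.$$
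Since $R_0\le1$, its density is at most $64$, and Assumption 1 holds. Moreover, $Y$ lies outside the oracle ball exactly when it is on the second branch and $\theta<F^{-1}(3\alpha)$.

Take $f_0=4$, whose threshold is $\theta_0=(1+3\alpha)/4\in(1/4,1/2)$. Let $\ell=\lfloor L_n\rfloor+1$ and $h=c_0/\sqrt{N\ell}$. Define
$$g=\binom\ell{\lfloor\ell/2\rfloor}^{-1}\sum_{i=0}^\ell(-1)^i\binom\ell i\,\mathbb I_{[b+ih,\,b+(i+1)h)}.$$
Then $|g|\le1$. As an $\ell$-th difference, $g$ is orthogonal to all polynomials of degree less than $\ell$. The identity $\sum_{i\le j}(-1)^i\binom\ell i=(-1)^j\binom{\ell-1}j$ shows that its primitive has size at least $h/2$ at some grid point. Choose $b$ so that this point is $\theta_0$.

The support of $g$ lies within $2c_0\sqrt{\ell/N}$ of $\theta_0$. For small $c_0$, the function $f_1=f_0+2g$ is therefore an admissible density. Lemma 3 applies to the difference of the two populations, with $y_0=\theta_0\delta_0+(1-\theta_0)\delta_1$.

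Since $|F_1(\theta_0)-3\alpha|\ge h$, the two thresholds differ by at least $h/6$. Between them the oracle regions disagree, and both populations have density at least $2/3$ in $\theta$. The two errors of any fixed region thus sum to at least $h/9$. By (3), one of the two expected errors is at least $h/36\ge c(NL_n)^{-1/2}$.

**The term $\rho_n$.** Let $X$ be uniform. Let $V$ be independent of $X$, with density $f(v)=4\cos^2(2\pi v)$ on $[-1/4,1/4]$. Let $t_0<1/4$ be the $(1-\alpha)$-quantile of $|V|$, and take $0<c_0\le(1/4-t_0)/3$.

Divide $[0,1]^p$ into $M^p$ equal cubes $E_i$, with $M=\lceil n^{1/(2\beta+p)}\rceil$. For signs $\zeta_i$, set
$$g_\zeta(x)=\tfrac12+c_0\,\zeta_i\operatorname{dist}(x,\partial E_i)^\beta\quad(x\in E_i),\qquad Y=\delta_{g_\zeta(X)+V}.$$
Assumption 1 holds, and all readings of a subject equal $g_\zeta(X)+V$.

On the strip $|z-1/2|\le t_0+c_0$, every conditional density of this reading is at least $f(t_0+2c_0)>0$. The error is therefore at least a constant times the Lebesgue measure of the pairs $(x,z)$ in the strip for which the region and the oracle disagree about $\delta_z$. This quantity is additive over the cubes.

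Flipping $\zeta_i$ changes the oracle above $E_i$ on a set of measure at least $cM^{-p-\beta}$. Because $\sqrt f$ is Lipschitz on $\mathbb R$, the two sample laws have squared Hellinger distance at most $Cc_0^2nM^{-p-2\beta}\le Cc_0^2$. For small $c_0$, their probabilities of any event thus differ by at most $1/2$.

Apply the two-point bound in each cube and average over $\zeta$, as in Assouad's lemma. For some $\zeta$, the expected error is at least $cM^{-\beta}\ge c\rho_n$. ∎
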